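# A constant-factor approximation for the asymmetric Steiner multicycle problem, with extensions to Eulerian survivable network design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Eulerian Survivable Network Design Problem asks for a cheapest multiset of arcs in an asymmetric metric that is balanced at every vertex and meets given pairwise arc-connectivity requirements. An arc may be bought repeatedly. The problem contains the Asymmetric Traveling Salesman Problem (ATSP). With 0/1 requirements it is the asymmetric Steiner multicycle problem, for which the best known ratio was $O(\log n)$. We obtain a constant ratio for this case: an $\alpha$-approximation for the ATSP relative to its LP yields a $6\alpha$-approximation. For arbitrary requirements we obtain a randomized $O(\log\log n)$-approximation. Constant ratios also hold for 0/1 requirement functions that are proper or downward monotone, whereas weakly supermodular functions make the problem as hard as Set Cover.

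*Keywords:* Linear programming relaxations; Asymmetric traveling salesman; Survivable network design; Steiner multicycle; Approximation algorithms

## 1. Introduction

An *asymmetric metric* is a complete digraph $(V,E)$ on $n\ge2$ vertices with rational costs $c\ge0$ that satisfy $c(u,w)\le c(u,v)+c(v,w)$. In the *Eulerian Survivable Network Design Problem* (Eulerian SNDP), such a metric is given together with an integer requirement $r_{uv}=r_{vu}\ge0$ for each pair of vertices. A solution is a multiset of arcs that has equal in-degree and out-degree at every vertex and contains $r_{uv}$ arc-disjoint $u$–$v$ paths for every pair. Each copy of an arc is paid for, and the total cost is to be minimized.

If all requirements equal 1, this is the Asymmetric Traveling Salesman Problem (ATSP). If they lie in $\{0,1\}$, every solution can be shortcut to vertex-disjoint directed cycles such that each required pair lies on a common cycle. This is the *asymmetric Steiner multicycle problem* [3], which is related to the ATSP as Steiner forest is to minimum spanning tree.

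For symmetric costs, Nagarajan, Ravi and Singh [12] placed the traveling salesman and survivable network design relaxations inside a single linear program (LP) and analyzed its extreme points by one counting argument. In that setting, Jain's algorithm [10] gives a 2-approximation for our problem, by buying each chosen edge in both directions. For asymmetric costs, the traveling salesman relaxation has a constant integrality gap [15,16]. We study how far this guarantee extends to network design.Throughout, $\alpha$ is any constant for which a polynomial-time algorithm finds an ATSP tour of cost at most $\alpha$ times the Held–Karp bound. Svensson, Tarnawski and Végh [15] obtained the first such constant, and Traub and Vygen [16] showed that every $\alpha>22$ will do. Our bounds are relative to the cut relaxation (LP) given in Section 2.

**Theorem 1.1.** *For requirements in $\{0,1\}$, a solution of the Eulerian SNDP of cost at most $6\alpha$ times the optimum of* (LP) *can be found in polynomial time.*

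**Theorem 1.2.** *There are randomized algorithms for the Eulerian SNDP that always return a feasible solution with the following guarantees, relative to the optimum of* (LP).

A. *For arbitrary requirements, the ratio is $O(\log\log n)$ and the expected running time is polynomial. More precisely, the ratio is $15+12\alpha\ell$, where $\ell$ is the number of intervals $[2^j,2^{j+1})$, $j\ge0$, that contain a requirement smaller than $K=2\lceil108\ln(2n)\rceil$.*

B. *There is an absolute constant $C$ such that, if $0<\varepsilon\le1$ and every nonzero requirement is at least $C\varepsilon^{-3}\ln(n/\varepsilon)$, the ratio is $1+\varepsilon$. The expected running time is polynomial in the input size and $1/\varepsilon$.*

To our knowledge, the best previous ratio for the asymmetric Steiner multicycle problem was $O(\log n)$, due to Fernandes, Lintzmayer and Moura [3]. Theorem 1.1 gives $132+\varepsilon$ using [16], and every LP-relative improvement for the ATSP carries over. It also shows that the two integrality gaps are within a factor 6 of each other. Theorem 1.2 gives a constant ratio whenever the number of distinct requirements below $K$ is bounded. We do not obtain a constant for all requirements, and leave that question open.

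Section 3 treats requirements given by a set function $f$, where at least $f(S)$ arcs must leave each vertex set $S$. In undirected graphs, Goemans and Williamson obtained constant ratios for two broad classes of 0/1 functions, the *proper* [8] and the *downward monotone* [7] ones. Both classes are defined in Section 3.

**Theorem 1.3.** *Let $f$ be given by an evaluation oracle.*

A. *If $f$ is proper, then Theorems 1.1 and 1.2 hold with the values of $f$ as the requirements.*

B. *If $f$ is a downward monotone 0/1 function, a solution of cost at most $24\alpha$ times the optimum of* (LP) *can be found in polynomial time.*

For example, part B gives a constant ratio for partitioning an asymmetric metric into cycles of at least $L$ vertices each, where $L$ is part of the input. It also covers the asymmetric multi-depot TSP, for which Christalla and Traub [2] recently obtained a smaller constant. The results of [10,12] hold for all *weakly supermodular* functions. That generality is out of reach here: Proposition 3.1 shows that the problem then becomes as hard as Set Cover.

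Our proofs rest on a partition theorem. It divides the vertex set into parts that can be treated separately and made well connected at little extra LP cost. We use laminar dual solutions, potentials that make the costs symmetric on the support, and paths that cross each dual set few times. These tools come from Svensson et al. [15], as does the idea of paying for a subinstance with the dual value inside it. They apply that idea to certain tight sets. We apply it to a set with no requirement, chosen from a Gomory–Hu tree of an optimal LP solution. The statement of the partition theorem resembles the clustering of Bateni, Hajiaghayi and Marx [1] for undirected Steiner forest. The sampling step in Theorem 1.2 follows Goemans, Harvey, Jain and Singh [6].

**Notation.** For $S\subseteq V$, the sets $\delta^+(S)$ and $\delta^-(S)$ consist of the arcs leaving and entering $S$. Their union is $\delta(S)$, and $E[S]$ is the set of arcs with both ends in $S$. We write $x(F)=\sum_{e\in F}x_e$ and $c(x)=\sum_e c(e)x_e$. The symbol $[v\in S]$ is 1 if $v\in S$ and 0 otherwise. A set $U$ *splits* $S$ if both $S\cap U$ and $S\setminus U$ are nonempty.

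A *circulation* is a vector $x\ge0$ with $x(\delta^+(v))=x(\delta^-(v))$ for all $v$. For a circulation, put $d_x(S)=x(\delta^+(S))=x(\delta(S))/2$. This is the cut function of a weighted undirected graph, so

$$d_x(A)+d_x(B)\ge d_x(A\cap B)+d_x(A\cup B),\tag{1}$$

$$d_x(A)+d_x(B)\ge d_x(A\setminus B)+d_x(B\setminus A).\tag{2}$$

Let $\lambda_x(u,v)=\lambda_x(v,u)$ be the minimum of $d_x(S)$ over sets separating $u$ from $v$. A *Gomory–Hu tree* of $x$ is a tree on $V$ in which deleting any edge $st$ leaves the two sides of a minimum $s$–$t$ cut. Such a tree can be computed in polynomial time, and $\lambda_x(u,v)$ is the least value of $\lambda_x$ on the edges of its $u$–$v$ path [14].

## 2. The ATSP and the Eulerian SNDP

Let $f(S)=\max\{r_{uv}:u\in S,\ v\notin S\}$, with $f(\emptyset)=f(V)=0$. This function is weakly supermodular [10]: for all $A,B\subseteq V$,

$$f(A)+f(B)\le\max\{f(A\cap B)+f(A\cup B),\ f(A\setminus B)+f(B\setminus A)\}.$$

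The solutions of the Eulerian SNDP are the integral points of the following relaxation.

$$
\begin{array}{lll}
\text{(LP)}\qquad\text{minimize} & c(x) & \\
\qquad\quad\text{subject to} & x(\delta^+(v))=x(\delta^-(v)) & \forall\,v\in V\\
& x(\delta(S))\ge 2f(S) & \forall\,S\subseteq V\\
& x_e\ge0 & \forall\,e\in E.
\end{array}
$$

It can be solved in polynomial time, with minimum cut computations for separation. For symmetric costs it is equivalent to the undirected cut relaxation for the even function $2f$, which is the even case studied in [12] without degree constraints or upper bounds.

We allow rational requirements in (LP). For $W\subseteq V$, let $\mathrm{lp}(W,r)$ be the optimum when the metric and the requirements are restricted to $W$. It is 0 if $|W|=1$. Thus $\mathrm{lp}(W,1)$ is the Held–Karp bound on $W$. Let $r\vee\theta$ denote the requirements $\max\{r_{uv},\theta\}$.

Theorems 1.1 and 1.2 will both be derived from the next result.

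**Theorem 2.1.** *Suppose that every nonzero requirement is at least $k$, and let $0<\theta<k$ be rational. One can find in polynomial time a partition $S_1,\dots,S_m$ of $V$ such that every pair with nonzero requirement lies within one part, and*

$$\sum_{i=1}^m\mathrm{lp}(S_i,r\vee\theta)\ \le\ \frac{k+\theta}{k-\theta}\,\mathrm{lp}(V,r).$$

Its proof uses three lemmas, which are needed only for the analysis. The first is a form of the splitting-off theorem of Frank and Jackson.

**Lemma 2.2** ([4,9]). *Let $x$ be a rational circulation and $\emptyset\ne S\subsetneq V$. There are weights $\mu(e,g)\ge0$, for $e\in\delta^-(S)$ and $g\in\delta^+(S)$, with the following properties.*

1. *$\sum_g\mu(e,g)=x_e$ for each $e$, and $\sum_e\mu(e,g)=x_g$ for each $g$.*
2. *Restrict $x$ to $E[V\setminus S]$. For every pair $(e,g)$, add $\mu(e,g)$ on the arc from the tail of $e$ to the head of $g$, discarding loops. The resulting circulation $x'$ satisfies $\lambda_{x'}(u,v)\ge\lambda_x(u,v)$ for all distinct $u,v\in V\setminus S$.*

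**Proof.** Scale $x$ to an Eulerian multidigraph and contract $S$ to one vertex. The contraction does not lower connectivities outside $S$. The theorem of [4,9] states that, at any vertex of an Eulerian digraph, the entering and leaving arcs can be paired and split off without changing the local arc-connectivities among the other vertices. Apply it at the contracted vertex and scale back. □

**Lemma 2.3.** *Let $x$ be an optimal solution of* (LP) *and let $t\in V$. There are a laminar family $\mathcal L$ of subsets of $V\setminus\{t\}$, numbers $y_U>0$ for $U\in\mathcal L$, and potentials $\pi\in\mathbb R^V$ such that*

1. *$d_x(U)=f(U)>0$ for every $U\in\mathcal L$; and*
2. *the costs $\bar c(u,v)=c(u,v)+\pi_u-\pi_v$ are nonnegative, and every arc $e$ with $x_e>0$ satisfies $\bar c(e)=\sum_{U\in\mathcal L:\,e\in\delta(U)}y_U$.*

**Proof.** Keep only the cut constraints with $f(U)>0$. The dual maximizes $\sum_U2f(U)y_U$ over $y\ge0$ and $\pi$, subject to $\sum_{U:\,e\in\delta(U)}y_U\le\bar c(e)$ for every arc. The vectors $y$ of optimal dual solutions form a polytope. Choose one that minimizes $\sum_Uy_U|U|\,|V\setminus U|$.

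Suppose two sets $A,B$ in its support cross, meaning that $A\cap B$, $A\setminus B$, $B\setminus A$ and $V\setminus(A\cup B)$ are all nonempty. Move a small equal weight from $A$ and $B$ to the pair of sets supplied by weak supermodularity, dropping any weight put on a set of requirement zero. The solution stays feasible and its objective does not decrease. The secondary objective strictly decreases, a contradiction.

Hence no two sets in the support cross. Replacing each set that contains $t$ by its complement gives a laminar family. Both assertions now follow from dual feasibility and complementary slackness. □

The costs $\bar c$ satisfy the triangle inequality, and $\bar c(z)=c(z)$ for every circulation $z$.

**Lemma 2.4.** *Let $x$ be a circulation and $\mathcal A$ a laminar family. Suppose that each $A\in\mathcal A$ satisfies $d_x(A)=\lambda_x(u,v)$ for some $u\in A$ and $v\notin A$. Then any $p$–$q$ walk in the support of $x$ can be changed into one, still in the support, that crosses each $A\in\mathcal A$ at most*

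$$2+[p\in A]+[q\in A]$$

*times. The first and last arcs are retained, and every inserted arc has both ends in a member of $\mathcal A$.*

**Proof.** Fix $A\in\mathcal A$ and its pair $u,v$. A maximum $u$–$v$ flow with capacities $x$ saturates $\delta^+(A)$ and vanishes on $\delta^-(A)$. So the tail of every support arc leaving $A$ is reachable from $u$ by support arcs inside $A$. A maximum $v$–$u$ flow shows in the same way that the head of every support arc entering $A$ can reach $u$ inside $A$. Consequently, any entering support arc can be joined to any leaving support arc by a walk inside $A$.

Process the members of $\mathcal A$ in order of nonincreasing size. At $A$, consider the first arc of the current walk that enters $A$ and the last arc that leaves it. If both exist and occur in this order, replace the portion between them by a walk inside $A$. Apart from these two arcs, the walk can then cross $A$ only by leaving it at the start, if $p\in A$, and by entering it at the end, if $q\in A$. If no replacement is made, these are the only possible crossings.

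A set processed later is contained in $A$ or disjoint from it. The arcs inserted for that set therefore do not cross $A$, and the bound persists. □

**Proof of Theorem 2.1.** We use induction on $|V|$. Compute a rational optimal solution $x$ of (LP) and a Gomory–Hu tree of $x$, and write $d=d_x$. Call a tree edge $uv$ *light* if $\lambda_x(u,v)\le\theta$. If there is no light edge, then $x$ is feasible for $r\vee\theta$ and the partition $\{V\}$ suffices.

Otherwise, delete the light edges from the tree. Some component $S$ is incident with exactly one of them, say $st$ with $s\in S$. Put $\sigma=d(S)$. The tree gives the following facts.

- (a) $\sigma=\lambda_x(s,t)\le\theta$.
- (b) $d(W)\ge\sigma$ whenever $S\subseteq W\subseteq V\setminus\{t\}$.
- (c) $d(W)>\theta$ whenever $W$ splits $S$.

By (a), and since $\theta<k$, the set $S$ separates no pair with nonzero requirement. Also, the support of $x$ induces a strongly connected digraph on $S$. Indeed, if a nonempty $W\subsetneq S$ received no support arc from $S\setminus W$, then $d(W)\le\sigma$, contrary to (c).

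We make $S$ a part and recurse on $V\setminus S$, solving the LP anew. It is enough to prove that

$$\mathrm{lp}(S,r\vee\theta)\le\frac{k+\theta}{k-\theta}\,\bigl(\mathrm{lp}(V,r)-\mathrm{lp}(V\setminus S,r)\bigr).\tag{3}$$

*The dual sets that split $S$.* Apply Lemma 2.3 with the vertex $t$, and let $\mathcal L'$ consist of the members of $\mathcal L$ that split $S$. For $U\in\mathcal L'$, choose $u\in U$ and $v\notin U$ with $r_{uv}=f(U)=d(U)$. The vertices $u,v$ lie on the same side of $S$.

Suppose both lie outside $S$. Then $U\setminus S$ separates them, so $d(U\setminus S)\ge d(U)$. Moreover $d(S\setminus U)>d(S)$ by (a) and (c). Together these contradict (2). Hence $u,v\in S$.

Since $t\notin U$, fact (b) gives $d(U\cup S)\ge d(S)$. By (1) we get $d(U\cap S)\le d(U)=r_{uv}$. The set $A_U=U\cap S$ separates $u$ from $v$, so

$$d(A_U)=\lambda_x(u,v)=f(U).\tag{4}$$

Thus Lemma 2.4 applies to the laminar family $\mathcal A=\{A_U:U\in\mathcal L'\}$.

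Only sets that split $S$ can be crossed by an arc of $E[S]$. Each support arc $e\in E[S]$ therefore has

$$\bar c(e)=\sum_{U\in\mathcal L':\,e\in\delta(A_U)}y_U.\tag{5}$$

Let $\beta_U=x(\delta(A_U)\cap\delta(S))$. By (4) and (5),

$$\sum_{e\in E[S]}\bar c(e)x_e=\sum_{U\in\mathcal L'}y_U\bigl(2f(U)-\beta_U\bigr).\tag{6}$$

*A solution on $V\setminus S$.* Let $x^{\rm out}$ be the circulation given by Lemma 2.2 for $S$. It is feasible for $r$ on $V\setminus S$.

Consider arcs $e=(p,a)$ and $g=(b,q)$ with $\mu(e,g)>0$, where $a,b\in S$. Join $a$ to $b$ by a support path inside $S$. Apply Lemma 2.4 to the walk formed by $e$, this path and $g$. As $p,q\notin S$, the new walk crosses each $A_U$ at most twice. Its portion between $e$ and $g$ stays in $S$ and crosses $A_U$ at most

$$2-[a\in A_U]-[b\in A_U]$$

times. By Lemma 2.2(1), the sum of these bounds over all pairs, weighted by $\mu$, is $2\sigma-\beta_U$.

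The arc $(p,q)$ has $\bar c$-cost at most that of the whole walk. Using (5) and (6), we obtain

$$
\begin{aligned}
\mathrm{lp}(V\setminus S,r)\le\bar c(x^{\rm out})
&\le\bar c(x)-\sum_{U\in\mathcal L'}y_U\bigl(2f(U)-\beta_U\bigr)+\sum_{U\in\mathcal L'}y_U(2\sigma-\beta_U)\\
&\le\mathrm{lp}(V,r)-2\sum_{U\in\mathcal L'}y_U\bigl(f(U)-\theta\bigr).
\end{aligned}\tag{7}
$$

*A solution on $S$.* Let $x^{\rm in}$ be the circulation given by Lemma 2.2 for $V\setminus S$. By (c), it is feasible for $r\vee\theta$ on $S$.

Each added arc goes from the tail $b$ of an arc leaving $S$ to the head $a$ of an arc entering $S$. By strong connectivity and Lemma 2.4, there is a $b$–$a$ support walk inside $S$ that crosses each $A_U$ at most $2+[a\in A_U]+[b\in A_U]$ times. The weighted sum of these bounds is $2\sigma+\beta_U$. Hence

$$
\begin{aligned}
\mathrm{lp}(S,r\vee\theta)\le\bar c(x^{\rm in})
&\le\sum_{U\in\mathcal L'}y_U\bigl(2f(U)-\beta_U\bigr)+\sum_{U\in\mathcal L'}y_U(2\sigma+\beta_U)\\
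&\le2\sum_{U\in\mathcal L'}y_U\bigl(f(U)+\theta\bigr).
\end{aligned}\tag{8}
$$

Every $U\in\mathcal L'$ has $f(U)\ge k$, and so $f(U)+\theta\le\frac{k+\theta}{k-\theta}(f(U)-\theta)$. Now (7) and (8) imply (3).

The algorithm solves at most $n$ linear programs, each a restriction of the input, and computes one Gomory–Hu tree for each. It therefore runs in polynomial time. □

**Proof of Theorem 1.1.** Apply Theorem 2.1 with $k=1$ and $\theta=\frac12$. Run the ATSP algorithm on every part with at least two vertices. Each required pair lies on one of the resulting cycles. Doubling a solution for $r\vee\frac12$ gives a solution for the uniform requirement 1. The total cost is therefore at most

$$\alpha\sum_i\mathrm{lp}(S_i,1)\le2\alpha\sum_i\mathrm{lp}\bigl(S_i,r\vee\tfrac12\bigr)\le6\alpha\,\mathrm{lp}(V,r).\qquad\square$$

Large requirements are handled by sampling. Sampling needs every cut to be large, including the cuts that have no requirement, and Theorem 2.1 provides this. For $0<\eta\le\frac12$, put

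$$\theta(\eta)=\lceil27\eta^{-2}\ln(n/\eta)\rceil.$$

**Lemma 2.5** (cf. [6]). *Let $x$ be a rational circulation on $W\subseteq V$ with $d_x(U)\ge\theta(\eta)$ for all $\emptyset\ne U\subsetneq W$. A randomized polynomial-time procedure returns an integral circulation $z$ that, with probability at least $\eta/4$, satisfies $d_z(U)\ge d_x(U)$ for all $U$ and*

$$c(z)\le\frac{1+3\eta}{1-\eta}\,c(x).$$

**Proof.** Let $x'=x/(1-\eta)$ and $\theta=\theta(\eta)$. Round the coordinates of $x'$ up or down independently, preserving expectations, and call the result $w$. Let $z$ be a minimum-cost circulation subject to $z\ge w$. Since $w$ is integral, we may take $z$ integral.

By the Chernoff bound, the inequality

$$|w(\delta^+(U))-d_{x'}(U)|\le\eta\,d_{x'}(U)\tag{9}$$

fails with probability at most $2\exp(-\eta^2d_{x'}(U)/3)$. An undirected graph on at most $n$ vertices with minimum cut at least $\theta$ has at most $n^{2j}$ cuts of weight at most $j\theta$, for each integer $j\ge1$ [11]. Group the cuts by the intervals $[j\theta,(j+1)\theta)$ and count both sides of each cut. The probability that (9) fails for some $U$ is at most

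$$\sum_{j\ge1}4n^{2(j+1)}(\eta/n)^{9j}\le4\eta\sum_{j\ge1}n^{-5j}\le\eta/4.$$

By Markov's inequality, $c(w)\le(1+\eta)c(x')$ with probability at least $\eta/2$. So with probability at least $\eta/4$, this cost bound holds together with (9) for all $U$.

In that event $d_z(U)\ge(1-\eta)d_{x'}(U)=d_x(U)$. Furthermore, $w(\delta^-(U))\le(w+2\eta x')(\delta^+(U))$ for all $U$. By Hoffman's circulation theorem [14], some circulation lies between $w$ and $w+2\eta x'$. Hence $c(z)\le(1+3\eta)c(x')$. □

When $x$ is feasible for given requirements, we can test whether $z$ meets those requirements and the cost bound. Repeating until it does takes $O(1/\eta)$ trials in expectation.

**Proof of Theorem 1.2 (A).** We divide the required pairs into groups, solve each group separately, and add the resulting circulations. Write $\tau=\mathrm{lp}(V,r)$.

The first group consists of the pairs with $r_{uv}\ge K=2\theta(\frac12)$. Apply Theorem 2.1 to this group with $k=K$ and $\theta=K/2$. The LP values of the parts sum to at most $3\tau$. In each part, apply Lemma 2.5 with $\eta=\frac12$ to an optimal LP solution. The total cost is at most $15\tau$.

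The remaining pairs with nonzero requirement form $\ell$ groups, one for each interval $[2^j,2^{j+1})$ counted in the statement. Give the pairs in such a group requirement 1. Dividing an optimal solution for $r$ by $2^j$ shows that this instance has LP value at most $\tau/2^j$. Take $2^{j+1}$ copies of the solution from Theorem 1.1. They meet the original requirements of the group at cost at most $12\alpha\tau$.

The total is at most $(15+12\alpha\ell)\tau$, and $\ell\le1+\log_2K=O(\log\log n)$. □

**Proof of Theorem 1.2 (B).** Put $\eta=\varepsilon/10$, $\theta=\theta(\eta)$ and $k=\theta/\eta$. For a suitable absolute constant $C$, every nonzero requirement is at least $k$. Apply Theorem 2.1, and then Lemma 2.5 in each part. Since $\eta\le\frac1{10}$, the ratio is at most

$$\frac{1+\eta}{1-\eta}\cdot\frac{1+3\eta}{1-\eta}\le1+10\eta=1+\varepsilon.\qquad\square$$

## 3. General requirement functions

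We now let $f$ in (LP) be an integer-valued set function with $f(\emptyset)=f(V)=0$. It is *proper* if it is nonnegative, satisfies $f(S)=f(V\setminus S)$, and has $f(A\cup B)\le\max\{f(A),f(B)\}$ for all disjoint $A,B$. A 0/1 function is *downward monotone* if $f(A)\ge f(B)$ whenever $\emptyset\ne A\subseteq B$.

We reduce both classes to pairwise requirements. For proper functions we use the Gomory–Hu tree argument of Gabow, Goemans and Williamson [5].

**Proof of Theorem 1.3 (A).** Let $x$ be a circulation with Gomory–Hu tree $T$. For a tree edge $uv$, let $S_{uv}$ be one side of the cut that it defines. We claim that every $\emptyset\ne U\subsetneq V$ satisfies

$$f(U)\le\max\{f(S_{uv}):uv\in T,\ u\in U,\ v\notin U\}.\tag{10}$$

Indeed, $U$ is a disjoint union of components of the forest obtained by deleting the tree edges that cross $U$. The complement of each such component is a disjoint union of sides of those tree edges. Applying properness twice gives (10).

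Each tree edge $uv$ crossing $U$ has $d_x(U)\ge d_x(S_{uv})$. By (10), $x$ is therefore feasible if and only if it satisfies the $n-1$ constraints of the sets $S_{uv}$. So (LP) can be solved in polynomial time.

For an optimal $x$, set $r_{uv}=f(S_{uv})$ on the edges of $T$, and $r_{uv}=0$ elsewhere. Then $x$ is feasible for $r$, and all these requirements are values of $f$. By (10), every circulation feasible for $r$ is feasible for $f$. Apply Theorem 1.1 or 1.2 to $r$. □

**Proof of Theorem 1.3 (B).** For a circulation $x$, let $D_1,\dots,D_m$ be the inclusion-minimal nonempty sets with $d_x(D_i)<1$. At least one exists because $d_x(V)=0$. By (2), they are pairwise disjoint.

These sets can be listed in polynomial time. Minimum cut computations decide whether a given set has a nonempty subset of cut value below 1. Deleting vertices while this remains true produces one $D_i$, and we then repeat outside the sets already found. By monotonicity, $x$ is feasible if and only if $f(D_i)=0$ for every $i$. Hence (LP) can be solved in polynomial time.

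Let $x$ be optimal. Choose a vertex $t_i\in D_i$ for each $i$, and let $R=\{t_1,\dots,t_m\}$. We construct two integral circulations.

*Connecting each $D_i$.* Suppose $U$ splits $D_i$. The arcs between $U\cap D_i$ and $D_i\setminus U$, in both directions, have total value

$$d_x(U\cap D_i)+d_x(D_i\setminus U)-d_x(D_i)>1.$$

Thus $d_x(U)>\frac12$. It follows that $2x$ is feasible for requirement 1 on all pairs within each $D_i$. Theorem 1.1 gives a circulation $z_1$ that connects each $D_i$ and costs at most $12\alpha\,c(x)$.

*Connecting every vertex to $R$.* Take two copies of the digraph and identify the two copies of each vertex of $R$. For each $v\notin R$, put requirement 1 between its copies $v_1$ and $v_2$. Placing $x$ on both copies gives a circulation $\hat x$ of cost $2c(x)$.

To check feasibility, let $U$ contain $v_1$ but not $v_2$, and let $U_1,U_2\subseteq V$ be its traces on the two copies. The set $U_1\setminus U_2$ contains $v$ and avoids $R$, so it contains no $D_i$. By (2),

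$$d_{\hat x}(U)=d_x(U_1)+d_x(U_2)\ge d_x(U_1\setminus U_2)\ge1.$$

Apply Theorem 1.1 in the shortest-path metric of the doubled digraph. Expand the chosen arcs into paths and project them to $V$. This gives a circulation $z_2$ of cost at most $12\alpha\,c(x)$. Every $v_1$–$v_2$ path meets $R$, so $z_2$ connects each vertex to $R$.

Every component of $z_1+z_2$ now contains some $D_i$. A nonempty set $U$ that no arc of $z_1+z_2$ leaves is a union of components, and so $f(U)\le f(D_i)=0$ for some $i$. Hence $z_1+z_2$ is feasible, and it costs at most $24\alpha\,c(x)$. □

Iterative rounding [10] subtracts the cut function of the chosen edges from $f$, and relies on the result being weakly supermodular. In an asymmetric metric, functions of that form already encode Set Cover.

**Proposition 3.1.** *For some constant $\gamma>0$, it is NP-hard to approximate the cheapest integral solution of* (LP) *within $\gamma\ln n$ for weakly supermodular functions $f\le1$. This holds even if $f(S)=2-|\delta_J(S)|$ for all $\emptyset\ne S\subsetneq V$, where $J$ is a given connected undirected multigraph.*

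**Proof.** Take a feasible Set Cover instance with nonempty sets $A_1,\dots,A_q$. For each $j$, create a *cluster* consisting of a vertex $a_j$ and one vertex $v_{ij}$ for each element $i\in A_j$. Order each cluster linearly. Within a cluster, forward arcs cost 0 and backward arcs cost 1. Arcs between clusters cost $q+1$. These costs form an asymmetric metric.

Define the *blocks* $B_0=\{a_1,\dots,a_q\}$ and $B_i=\{v_{ij}:A_j\ni i\}$ for each element $i$. In $J$, join every two vertices of a block by two parallel edges, and join each element block $B_i$ to $B_0$ by one edge. The resulting function $f$ is weakly supermodular, being a uniform requirement function minus a cut function. It is positive exactly on the element blocks and their complements, where it equals 1.

A set cover gives a feasible circulation of equal cost: in each chosen cluster, take the cycle that follows the linear order. Conversely, an integral solution of cost at most $q$ uses no arc between clusters, and it pays at least 1 in every cluster where it is nonzero. It leaves every element block, so these clusters form a set cover.

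The construction has polynomial size, and the logarithmic hardness of Set Cover [13] completes the proof. □
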